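\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\LR}{\mathcal{LR}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\sd}{\mathbin{\triangle}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title[The Critical Degree of the Planted Random Subgraph Problem]
{The Critical Degree of the\\ Planted Random Subgraph Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the planted random subgraph problem one must decide whether a $k$-vertex
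graph $H$ is a random induced subgraph of an $n$-vertex random graph $G$ or is
independent of it. Bogdanov, Jones, Rosen and Zadik (TCC 2024) showed that
polynomials of degree $O(\log^2 n/\log\log n)$ fail at this task when
$k\le n^{1-\Omega(1)}$.

We determine the necessary degree up to an additive constant. For every
$k=o(n)$ that exceeds a fixed power of $\log n$ there is an explicit integer
$D^*=(0.759\ldots+o(1))\log_2^2(n/k)$ such that all polynomials of degree
$D^*-\omega(1)$ have vanishing advantage, while some polynomial of degree
$D^*+\omega(1)$ strongly separates the two distributions. The result extends
to $r$-uniform hypergraphs and to leaked vertices. It covers leakage chosen as
a function of $H$ once $n/k$ is at least polylogarithmic. We also find the
asymptotic value of the mean squared advantage, and we determine up to an
additive constant how many leaked vertices can be tolerated.
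\end{abstract}

\maketitle

\section{Introduction}

A clique planted in $G(n,1/2)$ can be detected efficiently once it has about
$\sqrt n$ vertices. Abram, Beimel, Ishai, Kushilevitz and
Narayanan~\cite{ABIKN} proposed that a planted \emph{random} graph stays hidden
at much larger sizes, and they built cryptographic protocols with very short
messages on this assumption.

\begin{definition}\emph{(Planted random subgraph problem)}
The input is a graph $G\sim G(n,1/2)$ together with a graph $H$ on $k$ vertices.
Either $H$ is the graph induced by $G$ on $k$ random vertices, listed in random
order, or $H\sim G(k,1/2)$ is independent of $G$. The task is to tell which.
\end{definition}

Abram et al.\ conjectured that the problem is hard for all
$k\le n^{1-\Omega(1)}$. They, and independently Huleihel~\cite{Hul}, proved
hardness against low-degree polynomials for $k\le n^{1/2-\Omega(1)}$. Bogdanov,
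Jones, Rosen and Zadik~\cite{BJRZ} reached $k\le n^{1-\epsilon}$, and to our
knowledge theirs is the strongest result to date. Their upper and lower bounds
on the degree differ by a factor of order $\epsilon^{-3}\log\log n$, and their
theorem does not apply when $k=n^{1-o(1)}$.

Our main contribution is to show that the problem has a \emph{critical degree}
$D^*$, and that polynomials pass from failure to success within a window of
bounded width around it. The scale of $D^*$ is set by $\log(n/k)$ rather than
by $\log n$. The table compares the results for graphs. In it $\ell=o(k)$ is
the number of leaked vertices, explained below. The exact hypotheses are in
Section~\ref{sec:result}.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
 & Bogdanov et al.~\cite{BJRZ} & This paper\\ \hline
Size of $H$ & $k\le n^{1-\epsilon}$ & $k=o(n)$\\
Degree that fails & $\epsilon^3\log^2 n/(2\log\log n)$ & $D^*-\omega(1)$\\
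Degree that succeeds & $O(\log^2 n)$ & $D^*+\omega(1)$\\
Leakage tolerated & $\ell\le(\epsilon\log n)/20$ & $\ell\le\log(n/k)-\omega(1)$\\
Leakage giving an efficient attack & $\ell\ge\log(2n)$ & $\ell\ge\log(n/k)+\omega(1)$
\end{tabular}
\end{center}

\subsection{Secret sharing and leakage}
In the secret sharing schemes and private simultaneous messages (PSM) protocols
of~\cite{ABIKN,BJRZ}, a share or a message is the position in $G$ of one vertex
of $H$. Its length is $\log n$, so $\log(n/k)$ is the overhead beyond the
$\log k$ bits that name a party or an input. A coalition of $\ell$ parties
learns $\ell$ such positions. Security therefore requires the problem to stay
hard when the positions of a set $L$ of $\ell$ vertices are leaked, even if $L$
is chosen after seeing $H$. Protocols in which $r$ parties act together use
$r$-uniform hypergraphs, and we work in that generality.

\subsection{Low-degree lower and upper bounds}
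The failure of low-degree polynomials is a standard form of evidence for
average-case hardness~\cite{Hop,KWB}. It is only evidence: the general
conjecture that it implies hardness for polynomial time has a
counterexample~\cite{Mao}. Our theorems are unconditional statements about
polynomials, and they do not settle the conjecture of Abram et al.

A large advantage can be caused by rare events, so a converse to a low-degree
lower bound should exhibit a polynomial that \emph{strongly separates} the two
distributions. This means that both of its standard deviations are negligible
compared to the difference of its means. For planted clique in the hard regime,
such polynomials of degree $O(\log^2n)$ were recently given by Buckser and
Wein~\cite{BW} and, in part of that regime, by Kunisky and Mao~\cite{KM}. Those
results identify the order of magnitude of the necessary degree.

\section{Our result}\label{sec:result}

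We use the model of~\cite{BJRZ}. Fix $r\ge2$ and let $0\le\ell<k<n$. An
$r$-uniform hypergraph is a $\pm1$-valued function on the $r$-subsets of its
vertex set. Let $H$ be a uniformly random one on $[k]$, and let
$L\subseteq[k]$ have size $\ell$. We compare two laws for a hypergraph $G$ on
$[n]$.
\begin{enumerate}
\item Under the \emph{planted distribution} $\P_{H,L}$, draw a uniform injection
$\phi\colon[k]\to[n]$ that fixes $L$ pointwise, and put $G(\phi(e))=H(e)$ for
all $e\in\binom{[k]}r$.
\item Under the \emph{null distribution} $\Q_{H,L}$, put $G(e)=H(e)$ for all
$e\in\binom Lr$.
\end{enumerate}
In both cases the other entries of $G$ are independent uniform signs. The best
advantage at degree $D$ is
\[
\LR_D(H,L)=\sup_{\deg f\le D}
\frac{\E_{\P_{H,L}}f(G)-\E_{\Q_{H,L}}f(G)}{\sqrt{\Var_{\Q_{H,L}}f(G)}},
\]
where the real polynomial $f$ may depend arbitrarily on $H$ and $L$. In the
other direction, we measure a distinguisher $f(H,G)$ by
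\[
\err(f)=\E_H\bigl[\E_{\Q_{H,L}}f^2+\E_{\P_{H,L}}(f-1)^2\bigr].
\]
If $\err(f)=o(1)$, then by Markov's inequality $f(H,\cdot)$ strongly separates
$\P_{H,L}$ from $\Q_{H,L}$ for a $1-o(1)$ fraction of all $H$.

We write $\log$ for the logarithm to base $2$, $h$ for the binary entropy
function, and $(n)_v$ for the falling factorial. Set
\[
k'=k-\ell,\quad n'=n-\ell,\quad \rho=\frac{k'}{n'},\quad
\lambda=\log\frac1\rho,\quad m=\binom{\ell}{r-1},\quad
M_v=\binom{v+\ell}r-\binom\ell r .
\]
The \emph{critical degree} $D^*=D^*(\lambda,\ell)$ is defined by
\begin{equation}\label{eq:Dstar}
T(v,d)=\binom{M_v}{d}\frac{2^{-\lambda v}}{v!},\qquad
D^*=\min\{d: T(v,d)\ge1\text{ for some }v\ge1\}.
\end{equation}
Finally, put $\beta_1=1$ and $\beta_p=18p$ for $p\ge2$, let
$v_0=\max\{1,r-\ell\}$, and let
\[
a=(2^{M_{v_0}}-1)\rho^{v_0}=
\begin{cases}\rho^{\,r-\ell},&\text{if }\ell\le r-1,\\
(2^m-1)\rho,&\text{if }\ell\ge r-1.\end{cases}
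\]

\begin{theorem}\label{thm:main}
For every $r\ge2$ and $\delta\in(0,1)$ there are $c,C>0$ such that the
following holds whenever $\lambda\ge C$ and $m\le(1-\delta)\lambda$, for every
$L\subseteq[k]$ of size $\ell$.
\begin{enumerate}
\item Let $p=1$, or let $p$ be an integer with $2\le p\le2^{c\lambda}$ and
$k'\ge(p\lambda)^C$. For every $D\le D^*$,
\[
\bigl(\E_H\LR_D(H,L)^{2p}\bigr)^{1/p}
\le(1+2^{-c\lambda})\,\beta_p^{v_0}a+C\,2^{-c(D^*-D)}.
\]
\item Let $k'\ge\lambda^C$. For every $D\ge D^*$ there is a polynomial
$f(H,G)$, of degree at most $D$ in each of $H$ and $G$, with
\[
\err(f)\le C\,2^{-c(D-D^*)}+2/\lambda .
\]
\end{enumerate}
\end{theorem}

The hypothesis on $m$ gives $a\le2^{-\delta\lambda}$, and $\lambda\to\infty$
whenever $k=o(n)$. So the advantage vanishes at degree $D^*-\omega(1)$, and
strong separation is possible at degree $D^*+\omega(1)$.

To evaluate $D^*$, let $\Lambda=((r-1)!\,\lambda)^{1/(r-1)}$. For $0\le b<1$,
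the function
\[
\nu_b(y)=\frac{(y+b)^r-b^r}{ry}\qquad(y>0)
\]
increases from $b^{r-1}$ to infinity. For $0<x<1$ let $y_b(x)$ be the solution
of $\nu_b(y)=1/h(x)$, and put
\[
\Phi_b(x)=\frac{x\,y_b(x)}{h(x)},\qquad
\kappa_r(b)=\min_{0<x\le1/2}\Phi_b(x).
\]

\begin{proposition}\label{prop:value}
As $\lambda\to\infty$, uniformly over $\ell$ with $m\le(1-\delta)\lambda$,
\[
D^*=\bigl(\kappa_r(\ell/\Lambda)+o(1)\bigr)\lambda\Lambda
=\Theta\bigl(\lambda^{r/(r-1)}\bigr).
\]
\end{proposition}

For graphs, $\Lambda=\lambda$ and $\kappa_2(b)=\min_x2x(1-bh(x))/h(x)^2$.
Numerically $\kappa_2(0)=0.759\ldots$, attained at $x\approx0.24$.

The results are sharp in the following three respects.
\begin{enumerate}
\item \textbf{Degree:} The two parts of Theorem~\ref{thm:main} meet at $D^*$.
For example, if $r=2$, $\ell=0$ and $k=n/\log n$, then the critical degree is
$\Theta((\log\log n)^2)$.

\item \textbf{Advantage:} If $k',\lambda\to\infty$ and
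$M_{v_0}\le D\le(1-\Omega(1))D^*$, then
\[
\E_H\LR_D(H,L)^2=(1+o(1))\,a .
\]
The upper bound is Theorem~\ref{thm:main}, since $a\ge2^{-r\lambda}$ and
$D^*=\omega(\lambda)$. The lower bound is the part $v=v_0$ of the exact
formula~\eqref{eq:exact} below.

\item \textbf{Leakage:} The factor $1-\delta$ in the condition on $m$ cannot be
raised above $1$. The next theorem locates the leakage threshold within a
bounded number of vertices.
\end{enumerate}

\begin{theorem}\label{thm:leak}
For every $r\ge2$ there are $c,C>0$ with the following property. Let
$\lambda\ge C$, let $\ell^*$ be the largest integer with
$\binom{\ell^*}{r-1}\le\lambda$, and let $g\ge2$.
\begin{enumerate}
\item If $\ell=\ell^*-g$, then $\E_H\LR_D(H,L)^2\le4\cdot2^{-g/2}$ for all
$D\le cg\lambda$.
\item If $\ell=\ell^*+g$, then some polynomial $f$ of degree at most $2\lambda$
in $G$, computable in polynomial time, has
$\err(f)\le12\cdot2^{-\min\{g,\lambda\}}$.
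\end{enumerate}
\end{theorem}

Section~\ref{sec:allp} gives a version of the moment bound without the
conditions $p\le2^{c\lambda}$ and $k'\ge(p\lambda)^C$. It implies the main
theorem of~\cite{BJRZ} for fixed $r$ and large $n$.

\subsection{Our proof}
Like Bogdanov et al., we expand $\LR_D^2$ in the Fourier basis and average over
$H$. We also use their observation that a term survives the averaging only if
no vertex is covered exactly once. The average turns out to be a weighted count
of \emph{unlabeled} hypergraphs, in which those with $d$ hyperedges and $v$
vertices outside $L$ contribute about $T(v,d)$.

The window is bounded because $h'(1/2)=0$. Lowering the edge density slightly
from $1/2$ saves degree at first order and loses entropy only at second order.
Hence the hypergraphs that reach $T(v,d)\ge1$ first have density bounded away
from $1/2$. At such a density, each further unit of degree multiplies $T(v,d)$
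by a constant larger than one.

To exploit this we need estimates that lose only constant factors, where direct
bounds lose $v!$ or $p^v$. For the lower bound we show that each nontrivial
identification of two vertices forces $\Omega(\lambda)$ parity constraints on
the hyperedges, which pays for the choice of that identification. For the upper
bound we correlate the signed subgraph counts of $H$ and $G$ over a family of
balanced, highly connected and robustly asymmetric hypergraphs.

The form of this statistic comes from the work of Mao, Wu, Xu and
Yu~\cite{MWXY} on correlated random graphs, where the family consists of trees.
So does the idea of writing the low-degree norm as a sum over unlabeled graphs.
Signed counts of large families of connected graphs are used for planted clique
in~\cite{KM}. Our asymmetry estimates adapt the counting argument of Erd\H{o}s
and R\'enyi~\cite{ER}.

As in~\cite{BJRZ}, the higher moments allow $L$ to depend on $H$. Here this
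costs nothing in the critical degree.

\begin{corollary}\label{cor:allL}
For every $r\ge2$ and $\delta\in(0,1)$ there are $c,C>0$ such that the
following holds. Suppose that $n\ge C$, that
$(\log n)^C\le k\le n/(\log n)^C$, and that $m\le(1-\delta)\lambda$. For each
$D\le D^*$, with probability at least $1-1/n$ over $H$,
\[
\max_{L\subseteq[k],\,|L|=\ell}\LR_D(H,L)^2
\le C\bigl((\ell+1)\log n\bigr)^{v_0}a+C\,2^{-c(D^*-D)}.
\]
\end{corollary}

\begin{proof}
Take $p=\lceil(\ell+1)\log n\rceil=O(\log^2n)$. We have
$C\log\log n\le\lambda\le\log n$, so Theorem~\ref{thm:main}(1) applies once the
present $C$ is large enough. By Markov's inequality, $\LR_D(H,L)^2$ exceeds
twice the bound given there with probability at most $2^{-p}\le n^{-\ell-1}$.
There are at most $n^\ell$ sets $L$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Throughout this section $\lambda$ is large and $m\le(1-\delta)\lambda$. Implied
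constants depend only on $r$ and $\delta$, and $o(1)$ refers to
$\lambda\to\infty$. We write $\|X\|_p=(\E|X|^p)^{1/p}$.

A \emph{pattern} is a set $\alpha$ of $r$-sets, none of them contained in $L$.
Let $V(\alpha)$ be the set of vertices outside $L$ that it covers, and let
$\chi_\alpha(G)=\prod_{e\in\alpha}G(e)$. All vertex maps are extended by the
identity on $L$. In particular, isomorphisms of patterns fix $L$ pointwise. For
$U$ disjoint from $L$ put $E(U)=\binom{U\cup L}r\setminus\binom Lr$, a set of
size $M_{|U|}$. Define
\[
Y_\alpha(H)=\sum_{\psi\colon V(\alpha)\hookrightarrow[k]\setminus L}
\chi_{\psi(\alpha)}(H),
\]
and define $Y_\alpha(G)$ in the same way with $[n]$ in place of $[k]$.

The entries of $G$ inside $L$ are the same constants under both distributions,
and the characters $\chi_\alpha$ form an orthonormal basis under $\Q_{H,L}$.
Hence $\LR_D^2$ is the sum of $(\E_{\P_{H,L}}\chi_\alpha)^2$ over all patterns
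in $[n]$ with $1\le|\alpha|\le D$.

Suppose $|V(\alpha)|=v$. Given $\phi$, the mean of $\chi_\alpha(G)$ is zero
unless $V(\alpha)$ lies in the image of $\phi$. Each injection
$V(\alpha)\to[k]\setminus L$ is a restriction of $\phi^{-1}$ with probability
$1/(n')_v$. So $\E_{\P_{H,L}}\chi_\alpha=Y_\alpha(H)/(n')_v$.

For each $v$ fix a $v$-set $V$ disjoint from $L$, and let $\A(v,d)$ be the set
of patterns with $V(\alpha)=V$ and $|\alpha|=d$. Summing over the
$\binom{n'}v$ possible vertex sets gives
\begin{equation}\label{eq:Z}
\LR_D(H,L)^2=\sum_{v\ge v_0}\sum_{d=1}^DZ_{v,d},\qquad
Z_{v,d}=\frac1{v!\,(n')_v}\sum_{\alpha\in\A(v,d)}Y_\alpha(H)^2,
\end{equation}
with $Z_{v,d}=0$ for $v>k'$. Orthonormality gives
$\E_HY_\alpha(H)^2=|\mathrm{Aut}(\alpha)|\,(k')_v$, and the isomorphism class
of $\alpha$ has $v!/|\mathrm{Aut}(\alpha)|$ members in $\A(v,d)$. Therefore
\begin{equation}\label{eq:exact}
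\E_H\LR_D(H,L)^2=\sum_{v=v_0}^{k'}\frac{(k')_v}{(n')_v}\sum_{d=1}^D
\#\{\text{isomorphism classes in }\A(v,d)\}.
\end{equation}

Part (1) of the theorem rests on three propositions. The first divides the
values of $v$ into a low, a middle and a high range. It concerns only the real
number $\lambda$ and the integer $\ell$.

\begin{proposition}\label{prop:ranges}
There are constants $\gamma,K>0$ and $\theta\in(0,1)$, and integers
$\gamma\Lambda\le v_1<v_2\le K\Lambda$, such that:
\begin{enumerate}
\item[(a)] If $v\le v_1$, then $M_v\le(1-\gamma)\lambda v$.
\item[(b)] If $v>v_2$, then $\sum_{d\le D^*}\binom{M_v}d\le2^{\lambda v/2}$.
\item[(c)] If $v>v_1$ and $1\le d\le D^*+\lambda$, then $d\le M_v/2$ and
$T(v,d-1)\le\theta\,T(v,d)$.
\item[(d)] $\sum_{v_1<v\le v_2}T(v,D^*)=O(1)$.
\end{enumerate}
\end{proposition}

The second is a moment bound that holds for all parameters.

\begin{proposition}\label{prop:crude}
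For all positive integers $p,v,d$ we have
$\|Z_{v,d}\|_p\le\binom{M_v}d(\beta_p\rho)^v$.
\end{proposition}

Call $(v,d)$ \emph{central} if $v_1<v\le v_2$ and $D^*/2\le d\le D^*+\lambda$.
For such pairs the third proposition gains a factor of order $v!\,\beta_p^v$.

\begin{proposition}\label{prop:fine}
If $(v,d)$ is central and $p$ is as in Theorem~\ref{thm:main}(1), with $c$ small
enough and $C$ large enough, then $\|Z_{v,d}\|_p\le4\,T(v,d)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
We choose $c$ small in terms of the constants in
Propositions~\ref{prop:value} and~\ref{prop:ranges}, and then $C$ large, so
that $\beta_p\le2^{2c\lambda}$. Apply the triangle inequality for $\|\cdot\|_p$
to~\eqref{eq:Z}. We use Proposition~\ref{prop:fine} for the central terms and
Proposition~\ref{prop:crude} for all others.

\emph{Low range.} The terms with $v=v_0$ sum to at most $\beta_p^{v_0}a$. The
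sequence $\varphi(v)=M_v-\lambda v$ is convex, because
$M_{v+1}-M_v=\binom{v+\ell}{r-1}$. Also $\varphi(v_0)\ge-r\lambda$, and
$\varphi(v_1)\le-\gamma\lambda v_1$ by (a). Hence
$\varphi(v)\le\varphi(v_0)-\gamma\lambda(v-v_0)/2$ for $v_0\le v\le v_1$. Since
$2^{\varphi(v_0)}\le2a$, the terms with $v_0<v\le v_1$ sum to at most
\[
\sum_{v_0<v\le v_1}2^{\varphi(v)}\beta_p^v
\le2\beta_p^{v_0}a\sum_{j\ge1}\bigl(\beta_p2^{-\gamma\lambda/2}\bigr)^j
\le2^{-c\lambda}\beta_p^{v_0}a .
\]

\emph{High range.} By (b), the terms with $v>v_2$ sum to at most
$\sum_{v>v_2}(\beta_p2^{-\lambda/2})^v=2^{-\Omega(\lambda\Lambda)}$.

\emph{Middle range.} By (c) and (d), for every $D'\le D^*$,
\begin{equation}\label{eq:geom}
\sum_{v_1<v\le v_2}\ \sum_{d\le D'}T(v,d)=O\bigl(\theta^{D^*-D'}\bigr).
\end{equation}
So the central terms sum to $O(\theta^{D^*-D})$. Each remaining term has
$d<D^*/2$ and is at most $v!\,\beta_p^vT(v,d)$, where
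$v!\,\beta_p^v\le2^{(2cK+o(1))\lambda\Lambda}$. By~\eqref{eq:geom} these terms
sum to at most $2^{(2cK+o(1))\lambda\Lambda}\theta^{D^*/2}$. This is
$2^{-\Omega(\lambda\Lambda)}$ for small $c$, since
$D^*=\Theta(\lambda\Lambda)$.

For small $c$ each error $2^{-\Omega(\lambda\Lambda)}$ is at most $2^{-cD^*}$,
and the bound follows.
\end{proof}

The remaining proofs use two standard estimates. For integers $0<d<M$ and
real $t>0$,
\begin{equation}\label{eq:binom}
\frac{2^{Mh(d/M)}}{M+1}\le\binom Md\le2^{Mh(d/M)},\qquad
\sum_{j\le t}\binom Mj\le\bigl(e(1+M/t)\bigr)^t .
\end{equation}

\subsection{Proof of Propositions~\ref{prop:value} and~\ref{prop:ranges}}
Put $b=\ell/\Lambda$. The hypothesis on $m$ gives
$\ell\le(1-\delta)^{1/(r-1)}\Lambda+r$, so $b\le b_0$ for the constant
$b_0=(1-\delta/2)^{1/(r-1)}<1$. Uniformly for $b\in[0,b_0]$ and for $v/\Lambda$
in a compact subset of $(0,\infty)$,
\begin{equation}\label{eq:Mv}
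M_v=\bigl(\nu_b(v/\Lambda)+o(1)\bigr)\lambda v .
\end{equation}

\emph{Choice of $v_1$.} The function $\Phi_b(x)$ is smooth and positive on
$[0,b_0]\times(0,1)$. Since $\nu_b(y)\le(y+1)^{r-1}$, we have
$y_b(x)\ge h(x)^{-1/(r-1)}-1$. Thus $\Phi_b(x)\to\infty$ as $x\to0$, uniformly
in $b$. It follows that $\kappa_r$ is continuous and positive on $[0,b_0]$, and
that the minimizers stay away from $0$.

As $h(1/2)=1$ and $h'(1/2)=0$, we have $\Phi_b'(1/2)=y_b(1/2)>0$. Hence
\[
\kappa_r(b)<\Phi_b(1/2)=\tfrac12\,y_b(1/2),\qquad\text{while}\qquad
\nu_b(y_b(1/2))=1 .
\]
By compactness there are constants $\epsilon_0,\gamma>0$ such that, for all
$b\in[0,b_0]$, the number $z=(1-\epsilon_0)y_b(1/2)$ satisfies
\begin{equation}\label{eq:z}
z\ge2\gamma,\qquad \nu_b(z)\le1-2\gamma,\qquad
\kappa_r(b)\le(\tfrac12-2\gamma)\,z\,\nu_b(z).
\end{equation}
Let $v_1=\lfloor z\Lambda\rfloor$. The ratio $M_v/v$ is nondecreasing, since
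$M_v$ is convex and $M_0=0$. So (a) follows from~\eqref{eq:Mv}.

\emph{Upper bound on $D^*$.} Let $x$ minimize $\Phi_b$ and fix a small
$\epsilon>0$. Take $v=\lceil(1+\epsilon)y_b(x)\Lambda\rceil$ and
$d=\lceil xM_v\rceil$. Since $\log v!=o(\lambda v)$, \eqref{eq:binom}
and~\eqref{eq:Mv} give
\[
\log T(v,d)=\bigl(h(x)\,\nu_b((1+\epsilon)y_b(x))-1+o(1)\bigr)\lambda v>0 .
\]
So $D^*\le d\le(\kappa_r(b)+O(\epsilon))\lambda\Lambda$ for large $\lambda$.
Letting $\epsilon\to0$ gives $D^*\le(\kappa_r(b)+o(1))\lambda\Lambda$.

\emph{Choice of $v_2$.} If $v=y\Lambda$ with $y\ge1$, then
$M_v\le(2y)^r\lambda\Lambda$. Apply~\eqref{eq:binom} with $t$ a constant
multiple of $\lambda\Lambda$ that exceeds $D^*$. This gives
$\log\sum_{d\le D^*}\binom{M_v}d=O(\lambda\Lambda\log(2y))$, which is at most
$\lambda v/2$ once $y$ exceeds a large constant $K$. So (b) holds with
$v_2=\lfloor K\Lambda\rfloor$.

\emph{Lower bound on $D^*$.} Choose $v=y\Lambda$ with $T(v,D^*)\ge1$. By (a) and
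(b) we have $v_1<v\le v_2$. Let $x=\min\{D^*/M_v,1/2\}$. By~\eqref{eq:binom},
$h(x)M_v\ge\lambda v$. Hence $h(x)=\Omega(1)$ and $\nu_b(y)\ge1/h(x)-o(1)$.
Since $\nu_b'$ is bounded below on $[\gamma,\infty)$, we get
$y\ge y_b(x)-o(1)$. Therefore
\[
D^*\ge xM_v\ge\frac{xy}{h(x)}\,\lambda\Lambda
\ge(\kappa_r(b)-o(1))\lambda\Lambda .
\]
This proves Proposition~\ref{prop:value}.

\emph{Part (c).} By Proposition~\ref{prop:value}, \eqref{eq:Mv}
and~\eqref{eq:z}, we have $D^*+\lambda\le(\frac12-\gamma)M_v$ for all $v>v_1$.
So in the range of (c),
\[
\frac{T(v,d-1)}{T(v,d)}=\frac d{M_v-d+1}\le
\theta:=\frac{1-2\gamma}{1+2\gamma}.
\]

\emph{Part (d).} Let $v_1<v\le v_2$. By the minimality of $D^*$ we have
$T(v,D^*-1)<1$, and so $T(v,D^*)\le M_v/D^*=O(1)$. It remains to compare the
sum with its largest term.

Regard $P(u)=\binom{u+\ell}r$ as a polynomial in a real variable
$u\ge v_1+1$. There $P''\ge0$ and $(\ln P)''\le-r/(u+\ell)^2<0$. For a constant
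$0\le q<P(u)$ it follows that
\[
(\ln(P-q))''=\frac{P''(P-q)-P'^2}{(P-q)^2}\le\frac{P''P-P'^2}{P^2}
\le-\frac r{(u+\ell)^2}.
\]
The number $D^*!\binom{M_v}{D^*}$ is a product of $D^*$ factors of the form
$P(v)-q$, and $2^{-\lambda v}/v!$ is log-concave. So on the middle range the
second differences of $\ln T(v,D^*)$ are at most
$-rD^*/(v_2+\ell)^2\le-c_0$ for a constant $c_0>0$. Here we used
$D^*=\Theta(\Lambda^r)$ and $r\ge2$. A term at distance $j$ from the largest
one is therefore at most $e^{-c_0\binom j2}$ times as large, and (d) follows.
\qed

\subsection{Proof of Proposition~\ref{prop:crude}}
Since $(k')_v/(n')_v\le\rho^v$, it is enough to show that
\[
\|Y_\alpha(H)\|_{2p}^2\le v!\,(k')_v\,\beta_p^v\qquad
\text{for all }\alpha\in\A(v,d).
\]
For $p=1$ this follows from $|\mathrm{Aut}(\alpha)|\le v!$.

For general $p$, expand $\E Y_\alpha^{2p}$ as a sum over $2p$-tuples of
injections. Each term is $0$ or $1$, and it is $0$ if some vertex lies in
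exactly one of the images. Hence $\E Y_\alpha^{2p}\le(v!)^{2p}J$, where $J$
counts the $2p$-tuples of $v$-subsets of a $k'$-set in which no element is
covered exactly once.

Let $\xi_1,\dots,\xi_{k'}$ be independent, each equal to $2$ with probability
$1/3$ and to $-1$ otherwise. Then $\E\xi_i=0$, and $\E\xi_i^j\ge1$ for $j\ge2$.
So $J\le\E\,e_v(\xi)^{2p}$, where $e_v$ is the elementary symmetric polynomial
of degree $v$. Let $\xi'$ be an independent copy of $\xi$, and let $\zeta$ be a
vector of uniform signs. Then
\[
\|e_v(\xi)\|_{2p}\le\|e_v(\xi-\xi')\|_{2p}\le3^v\|e_v(\zeta)\|_{2p}
\le3^v(2p-1)^{v/2}\binom{k'}v^{1/2}.
\]
The first step is Jensen's inequality, using that $e_v$ is multilinear. The
second compares moments term by term, using that $\xi_i-\xi_i'$ is symmetric
and bounded by $3$. The third is Bonami's inequality~\cite{Bon}, which says
that $\|F\|_q\le(q-1)^{v/2}\|F\|_2$ for $q\ge2$ and every polynomial $F$ of
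degree $v$ in uniform signs. We conclude that
$\|Y_\alpha\|_{2p}^2\le(v!)^2(18p)^v\binom{k'}v=v!\,(k')_v\,\beta_p^v$. \qed

\subsection{Proof of Proposition~\ref{prop:fine}}
For a central pair $(v,d)$ write $M=M_v$ and $x=d/M$. Then
\[
v^{r-1}=\Theta(\lambda),\qquad M=\Theta(\lambda v),\qquad
\Omega(1)\le x\le\tfrac12 .
\]
We start with an observation that will be used again in
Section~\ref{sec:upper}. Consider the indicator variables of $j$ independent
uniform $d$-subsets of $E(V)$. A \emph{simple constraint} says that one variable
is zero, or that two different variables are equal. If we have $q$ simple
constraints and each variable occurs in at most two of them, then
\begin{equation}\label{eq:constraints}
\Pr[\text{all the constraints hold}]\le(M+1)^j(1-x)^{q/3}.
\end{equation}
To see this, note that each constraint shares a variable with at most two
others, so at least $q/3$ of them have pairwise disjoint variables. If the
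variables are independent with mean $x$, each of these constraints holds with
probability at most $\max\{1-x,\,1-2x(1-x)\}=1-x$. By~\eqref{eq:binom},
conditioning on the size of each subset costs a factor of at most $M+1$.

Now let $R=\sum_{\alpha\in\A(v,d)}Y_\alpha(H)^2$. The moment $\E R^p$ counts
the choices of $\alpha_1,\dots,\alpha_p\in\A(v,d)$ and of injections
$\psi_{i,j}\colon V\to[k]\setminus L$, for $i\in[p]$ and $j\in\{1,2\}$, that are
\emph{even}. This means that every hyperedge lies in an even number of the $2p$
patterns $\psi_{i,j}(\alpha_i)$.

The injections partition the $2pv$ \emph{slots} $(i,j,u)$, $u\in V$, according
to the value of $\psi_{i,j}(u)$. Each $\alpha_i$ covers $V$, so in an even
choice no block is a singleton. Call a block \emph{trivial} if it has the form
$\{(i,1,u),(i,2,u)\}$. Let $\tau$ be the number of nontrivial blocks of size
two, and let $\sigma$ be the number of slots in blocks of size at least three.
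There are at most $pv-\sigma/6$ blocks. So a given partition arises from at
most $k'^{\,pv-\sigma/6}$ tuples of injections.

Fix the injections, and let $\alpha_1,\dots,\alpha_p$ be independent uniform
$d$-subsets of $E(V)$. We claim that, for a constant $c_1>0$,
\begin{equation}\label{eq:even}
\Pr[\text{the choice is even}]\le e^{-2c_1\tau\lambda}.
\end{equation}
Let $X_{i,e}$ be the indicator of $e\in\alpha_i$. Evenness imposes one parity
constraint for each $r$-subset of $[k]$. The variable $X_{i,e}$ occurs only in
the constraints at $\psi_{i,1}(e)$ and $\psi_{i,2}(e)$.

Take a nontrivial block $\{(i,j,u),(i',j',u')\}$. Take an $r$-set
$e\subseteq V$ that contains $u$ and, if $u'\ne u$, does not contain $u'$. There
are at least $\binom{v-2}{r-1}$ such sets. Only $\psi_{i,j}$ and $\psi_{i',j'}$
have the vertex $\psi_{i,j}(u)$ in their image. So the constraint at
$\psi_{i,j}(e)$ reads either $X_{i,e}=0$, or $X_{i,e}=X_{i',e'}$ for some
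$e'\ni u'$. In the second case the two variables are different. Indeed, if
$i'=i$ then $u'\ne u$ because the block is nontrivial, and so
$u'\in e'\setminus e$.

An $r$-subset of $[k]$ arises in this way from at most $r$ blocks. We have
therefore found at least $\frac\tau r\binom{v-2}{r-1}=\Omega(\tau\lambda)$
simple constraints. They involve at most $2\tau$ of the sets $\alpha_i$. Since
$\log(M+1)=o(\lambda)$, \eqref{eq:constraints} gives~\eqref{eq:even}.

A partition has $s=\sigma+2\tau$ slots outside its trivial blocks. It is
determined by listing these slots together with a representative of the block
of each. So at most $(2pv)^{2s}$ partitions have a given value of $s$. It
follows that
\[
\E R^p\le\Bigl(\binom Md k'^{\,v}\Bigr)^p\sum_{s\ge0}\bigl((2pv)^2z\bigr)^s,
\qquad z=\max\{k'^{-1/6},\,e^{-c_1\lambda}\}.
\]
When $p=1$ no block has three slots, and we may take $z=e^{-c_1\lambda}$. In
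either case the hypotheses give $(2pv)^2z\le1/2$, so
$\|R\|_p\le2\binom Mdk'^{\,v}$. Finally $n'\ge2^\lambda\ge v^2$, so
$(n')_v\ge n'^{\,v}/2$ and $\|Z_{v,d}\|_p\le4\,T(v,d)$. \qed

\subsection{The matching distinguisher}\label{sec:upper}
Let $(v,d)$ be central, and let $0<\eta\le\min\{1/2,\gamma/K\}$, so that
$\eta v\le v_1$. Call a $d$-subset $\alpha$ of $E(V)$ \emph{good} if it has the
following three properties.
\begin{enumerate}
\item[(G1)] \emph{Balance.} For every $U\subseteq V$ we have
$|\alpha\cap E(U)|\le d|U|/v$.
\item[(G2)] \emph{Connectivity.} If $V=S\sqcup U\sqcup U'$ with $|S|\le\eta v$
and $U,U'\ne\emptyset$, then some hyperedge of $\alpha$ meets both $U$ and $U'$.
\item[(G3)] \emph{Asymmetry.} If $S\subseteq V$ has $|S|\le\eta v$, and a
permutation $\pi$ of $V$ satisfies $\alpha\sd\pi(\alpha)\subseteq E(S)$, then
$\pi$ is the identity.
\end{enumerate}
These properties are invariant under isomorphism. A good pattern covers $V$ by
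(G2), and it has no nontrivial automorphism by (G3).

\begin{proposition}\label{prop:good}
If $\eta$ is a small enough constant, then a uniform $d$-subset of $E(V)$ is
good with probability $1-o(1)$.
\end{proposition}

\begin{proof}
(G1). The sequence $\Gamma(u)=uM/v-M_u$ is concave and vanishes at $0$ and $v$.
By~\eqref{eq:Mv}, $\Gamma(\lfloor v/2\rfloor)=\Omega(\lambda v)$. Hence
$\Gamma(u)=\Omega(t\lambda)$, where $t=\min\{u,v-u\}$. Also
$\min\{M_u,M-M_u\}=O(t\lambda)$, because the increments of $M_u$ are
$O(\lambda)$ for $u\le v$.

A set $U$ of size $u$ violates (G1) only if $t\ge1$ and the hypergeometric
variable $|\alpha\cap E(U)|$ exceeds its mean by $x\Gamma(u)$. Hoeffding's
inequality~\cite{Hoe} says that the number of marked items in a sample of size
$s$, drawn without replacement, deviates from its mean by $w$ in a given
direction with probability at most $e^{-2w^2/s}$. Apply it to the smaller of
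$E(U)$ and its complement. This bounds the probability of a violation by
$e^{-\Omega(t\lambda)}$. The sum over $U$ is at most
$2\sum_{t\ge1}v^te^{-\Omega(t\lambda)}=o(1)$.

(G2). Fix $S,U,U'$ with $t=|U|\le|U'|$, so that $|U'|\ge v/4$. A violation
requires the absence of all $t\binom{|U'|}{r-1}=\Omega(tv)$ hyperedges that
have one vertex in $U$ and the others in $U'$.

(G3). Fix $S$ and a permutation $\pi$ that moves $t\ge1$ vertices. Consider the
$r$-sets $e\subseteq V$ made of a moved vertex $u$ and $r-1$ vertices outside
$S\cup\{u,\pi(u)\}$. There are $\Omega(tv)$ of them. Each has $e\notin E(S)$ and
$\pi(e)\ne e$. A violation requires, for each of them, that $e\in\alpha$ if and
only if $\pi^{-1}(e)\in\alpha$.

In the last two cases \eqref{eq:constraints} bounds the probability of the
violation by $(M+1)2^{-c_2tv}$, where the constant $c_2>0$ does not depend on
$\eta$. There are at most $2^{h(\eta)v}$ choices of $S$, and at most $v^t$
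choices of $U$ or $\pi$. If $h(\eta)\le c_2/2$, the union bound is $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Choose $v$ with $T(v,D^*)\ge1$, and let $d=\min\{D,D^*+\lfloor\lambda\rfloor\}$.
By Proposition~\ref{prop:ranges} the pair $(v,d)$ is central, and
\begin{equation}\label{eq:Tbig}
T:=T(v,d)\ge\theta^{-(d-D^*)}\ge1 .
\end{equation}
Let $\mathcal F$ contain one pattern from each isomorphism class of good
patterns. Proposition~\ref{prop:good} gives
$|\mathcal F|\ge\frac12\binom Md/v!$. Define
\[
F(H,G)=\sum_{\alpha\in\mathcal F}Y_\alpha(H)Y_\alpha(G),\qquad
\mu=|\mathcal F|\,(k')_v,\qquad f=F/\mu .
\]
Good patterns have no nontrivial automorphisms. So $F$ is the sum of
$\chi_A(H)\chi_B(G)$ over all pairs of isomorphic good patterns $A$ in $[k]$ and
$B$ in $[n]$, and $\mu$ is the number of good patterns in $[k]$. We may assume
$k'\ge2v^2$. Then $(k')_v\ge k'^{\,v}/2$, and so
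\begin{equation}\label{eq:mu}
\mu\ge\frac14\binom Md\frac{k'^{\,v}}{v!}=\frac{T\,n'^{\,v}}4 .
\end{equation}

In the null model, with $H$ random, the products $\chi_A(H)\chi_B(G)$ are
orthonormal. Hence $\E F^2=\mu\,(n')_v\le4\mu^2/T$.

Now consider the planted model. The value of $F$ does not change when the
vertices of $G$ outside $L$ are relabeled. So we may take $G$ uniform and $H$
equal to its restriction to $[k]$. Then $\E F=\mu$. The second moment $\E F^2$
counts the quadruples $(A_1,B_1,A_2,B_2)$ of good patterns such that $A_i$ lies
in $[k]$, $B_i$ is isomorphic to $A_i$, and
\begin{equation}\label{eq:xor}
A_1\sd B_1\sd A_2\sd B_2=\emptyset .
\end{equation}
By~\eqref{eq:xor}, no vertex lies in exactly one of the four sets
$V(A_1),V(B_1),V(A_2),V(B_2)$. Let $S$ be the set of vertices that lie in at
least three of them, and let $s=|S|$.

\medskip
\emph{Quadruples with $s\le\eta v$.} Let $X$ be one of the four members. Each
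vertex of $V(X)\setminus S$ belongs to exactly one other member. We claim that
this other member is the same for all such vertices. If not, (G2) gives a
hyperedge of $X$ through two vertices whose other members differ. That hyperedge
lies in $X$ alone, contrary to~\eqref{eq:xor}. Call this common member the
\emph{partner} $X'$ of $X$.

The partner of $X'$ is then $X$, and $V(X)\setminus S=V(X')\setminus S$.
By~\eqref{eq:xor}, $X$ and $X'$ have the same hyperedges meeting this set. Every
$u\in V(X)\cap S$ lies in such a hyperedge, by (G2) with $U=\{u\}$ and
$U'=V(X)\setminus S$. The same holds for $X'$, so $V(X)=V(X')$. Thus the
quadruple splits into two pairs of partners $\{X,X'\}$ and $\{W,W'\}$ with
\[
V(X)=V(X'),\quad V(W)=V(W'),\quad V(X)\cap V(W)=S,\quad
X\sd X'=W\sd W'\subseteq E(S).
\]

Suppose first that $A_1$ and $B_1$ are partners. Then each $B_i$ is the image of
$A_i$ under a permutation of $V(A_i)$, and (G3) forces $B_i=A_i$. There are at
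most $\mu^2$ such quadruples.

Otherwise $S=V(A_1)\cap V(B_1)$. There are $\mu$ choices of $A_1$, and then at
most $v^{2s}n'^{\,v-s}$ choices of an isomorphic $B_1$ with $|S|=s$. The
quadruple is now determined by the pairing and by the common symmetric
difference. There are two choices for the pairing. For the symmetric difference
there are at most $2^{M_s}\le\rho^{-s}$ choices, by
Proposition~\ref{prop:ranges}(a). Using~\eqref{eq:mu}, the number of these
quadruples is at most
\[
2\mu\,n'^{\,v}\sum_{s\ge0}\Bigl(\frac{v^2}{k'}\Bigr)^s
\le4\mu\,n'^{\,v}\le\frac{16\mu^2}T .
\]

\medskip
\emph{Quadruples with $s>\eta v$.} Write the quadruple as
$(\psi_1(\alpha_1),\psi_2(\alpha_1),\psi_3(\alpha_2),\psi_4(\alpha_2))$, where
$\alpha_1,\alpha_2\subseteq E(V)$ are good and the $\psi_j$ are injections
defined on $V$. The four images contain at most $2v-s/2$ vertices in total. Let
$t$ of these lie outside $[k]$. Each of them belongs to both $B_1$ and $B_2$,
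and to neither $A_1$ nor $A_2$.

To specify the injections, we partition their $4v$ arguments by value, mark the
blocks that are sent outside $[k]$, and assign the values. For a given $t$ the
number of choices is at most
\begin{equation}\label{eq:inj}
(8v)^{4v}\,k'^{\,2v-\eta v/2}\rho^{-t}.
\end{equation}

Fix the injections and $\alpha_1$, which has at most $\binom Md$ choices.
By~\eqref{eq:xor}, $B_1$ and $B_2$ have the same hyperedges among those not
contained in $[k]$. So $\alpha_2$ is determined outside $E(U)$, where
$U=\{w\in V:\psi_4(w)\in[k]\}$ has size $u=v-t$. By (G1), $\alpha_2$ has at most
$du/v$ hyperedges in $E(U)$. Put $z=x/(1-x)\le1$, and recall that $M_u\le Mu/v$.
The number of choices of $\alpha_2$ is at most
\[
\sum_{j\le du/v}\binom{M_u}j\le z^{-du/v}(1+z)^{Mu/v}=2^{Mh(x)u/v}
\le(M+1)\binom Md^{1-t/v}\le(M+1)\binom Md\rho^t .
\]
The last step uses $\binom Md\ge\rho^{-v}$, which follows from~\eqref{eq:Tbig}.
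The factor $\rho^t$ cancels the factor $\rho^{-t}$ in~\eqref{eq:inj}. Summing
over $0\le t\le v$ and using~\eqref{eq:mu}, the number of these quadruples is at
most
\[
16(v+1)(M+1)(8v)^{4v}(v!)^2\,k'^{-\eta v/2}\,\mu^2\le\mu^2/\lambda ,
\]
provided that $k'\ge\lambda^C$ with $C$ large.

\medskip
Altogether $\Var F\le(16/T+1/\lambda)\mu^2$ in the planted model, and so
$\err(f)\le20/T+1/\lambda$. By~\eqref{eq:Tbig},
$1/T\le\theta^{D-D^*}+\theta^{\lfloor\lambda\rfloor}$. This gives the stated
bound.
\end{proof}

\subsection{Extension to all moments}\label{sec:allp}
The conditions on $p$ and $k'$ in Theorem~\ref{thm:main}(1) can be dropped if
the factor $\beta_p$ is absorbed into $\rho$.

\begin{proposition}\label{prop:allp}
Let $p$ be any positive integer and let $\tilde\lambda=\lambda-\log\beta_p$.
Suppose that $m\le(1-\delta)\tilde\lambda$ and
$D\le(1-\delta)D^*(\tilde\lambda,\ell)$. Then, as $\tilde\lambda\to\infty$,
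\[
\bigl(\E_H\LR_D(H,L)^{2p}\bigr)^{1/p}\le(1+o(1))\,\beta_p^{v_0}a .
\]
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:crude}, the left side is at most
$\sum_v\sum_{d=1}^D\binom{M_v}d2^{-\tilde\lambda v}$. Split this sum as in the
proof of Theorem~\ref{thm:main}(1), with $\tilde\lambda$ in place of $\lambda$
and $1$ in place of $\beta_p$. The low range gives $(1+o(1))\beta_p^{v_0}a$. The
high range gives $2^{-\Omega(\tilde\lambda^{r/(r-1)})}$. By~\eqref{eq:geom}, the
middle range gives $O(v_2!\,\theta^{\delta D^*(\tilde\lambda,\ell)})$, which is
also $2^{-\Omega(\tilde\lambda^{r/(r-1)})}$. Both errors are negligible, because
$\beta_p^{v_0}a\ge2^{-r\tilde\lambda}$.
\end{proof}

The hypotheses of \cite[Theorem~2.1]{BJRZ} imply
$\beta_p\rho\le\frac34n^{-\epsilon}$, $m\le\tilde\lambda/2$ and
$D=o(\tilde\lambda^{r/(r-1)})$. For large $n$, Proposition~\ref{prop:allp} then
gives the bound $2^mn^{-\epsilon}$, which implies the conclusion of that
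theorem.

\section{Proof of Theorem~\ref{thm:leak}}

\emph{Part (1).} By Proposition~\ref{prop:crude},
$\E_H\LR_D^2\le\sum_{v\ge1}\sum_{d\le D}\binom{M_v}d2^{-\lambda v}$. The
sequence $\binom j{r-1}$ is strictly increasing for $j\ge r-2$, and
$g\le\ell^*$. So for $v\le g/2$ and large $\lambda$,
\[
M_v\le v\binom{\ell+v-1}{r-1}\le v\binom{\ell^*-\lceil g/2\rceil}{r-1}
\le v(\lambda-g/2).
\]
These values of $v$ contribute at most
$\sum_{v\ge1}2^{-gv/2}\le2\cdot2^{-g/2}$.

Now let $v=yg/2$ with $y>1$. Then $\ell+v\le2y\ell^*$, so
$M_v=O(y^rg\lambda)$. By~\eqref{eq:binom} with $t=cg\lambda$,
\[
\log\sum_{d\le D}\binom{M_v}d\le cg\lambda\cdot O(\log(2y/c))
\le\frac{yg\lambda}4=\frac{\lambda v}2
\]
if $c$ is small enough in terms of $r$. These values of $v$ contribute at most
$\sum_{v>g/2}2^{-\lambda v/2}\le2\cdot2^{-g/2}$.

\medskip
\emph{Part (2).} We compare vertices by their adjacencies to $L$, a device
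familiar from random graph isomorphism~\cite{BES}. The attack in~\cite{BJRZ}
does this for one vertex of $H$, whereas we sum over all of them.

Since $m>\lambda+g-1$, the integer $m'=\min\{m,\lfloor2\lambda\rfloor\}$ exceeds
$\lambda+\min\{g,\lambda\}-1$. Fix $m'$ distinct $(r-1)$-subsets
$I_1,\dots,I_{m'}$ of $L$. The \emph{signature} of a vertex $j\notin L$ in $G$
is $s_G(j)=(G(I_t\cup\{j\}))_{t\le m'}$, and $s_H$ is defined likewise. Put
$q=2^{m'}-1$ and
\[
X_{ij}=2^{m'}\mathbf 1[s_H(i)=s_G(j)]-1,\qquad
f=\frac1{qk'}\sum_{i\in[k]\setminus L}\ \sum_{j\in[n]\setminus L}X_{ij}.
\]
The polynomial $f$ has degree $m'$ in $G$ and is computable in polynomial time.

If its two signatures are independent and uniform, then $X_{ij}$ has variance
$q$, and it has mean zero given either signature. In the null model the $X_{ij}$
are therefore centered and uncorrelated, and $\E f^2=1/(q\rho)$. In the planted
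model we may again take $H$ to be the restriction of $G$ to $[k]$. Then
$X_{ii}=q$. The other terms are centered, and they are uncorrelated except that
$X_{ij}=X_{ji}$ for $i,j\in[k]\setminus L$. So $\E(f-1)^2\le2/(q\rho)$. Finally
$q\rho\ge2^{\min\{g,\lambda\}-2}$, which gives the bound on $\err(f)$. \qed

\section{Cryptographic applications}

Bogdanov et al.~\cite[Section~4]{BJRZ}, extending~\cite{ABIKN}, base two
constructions on the assumption that $\P_{H,L}$ and $\Q_{H,L}$ are
indistinguishable. One is a secret sharing scheme for forbidden $r$-hypergraph
access structures, secure against unqualified coalitions of size at most $\ell$.
The other is an $r$-party PSM protocol for random functions, in which $\ell=r$.
Shares and messages have length $\log n=\log k+\Delta$, where $n=2^\Delta k$.

Their lower bound supports the assumption when the overhead $\Delta$ is
$\Omega(\log k)$. Our results identify the smallest overhead at which the
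assumption withstands polynomials of logarithmic degree.

\begin{proposition}
Let $n=2^\Delta k$, where $\Delta\to\infty$ and $\Delta\le\log k$. Suppose that
$\binom\ell{r-1}\le(1-\delta)\Delta$ for a constant $\delta\in(0,1)$.
\begin{enumerate}
\item If $\Delta=\omega((\log k)^{1-1/r})$, then there is $D=\omega(\log n)$
such that, with probability $1-o(1)$ over $H$,
\[
\max_{|L|=\ell}\LR_D(H,L)^2\le2^{-(\delta-o(1))\Delta}.
\]
\item If $\Delta=O((\log k)^{1-1/r})$, then for each $L$, with probability
$1-o(1)$ over $H$, some polynomial of degree $O(\log n)$ strongly separates
$\P_{H,L}$ from $\Q_{H,L}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\ell=O(\log k)$, so $\Delta\le\lambda\le\Delta+o(1)$ and
$D^*=\Theta(\Delta^{r/(r-1)})$. For (1), apply Corollary~\ref{cor:allL} with
$D=\lfloor D^*/2\rfloor$, noting that $\log\log n=o(\Delta)$. For (2), apply
Theorem~\ref{thm:main}(2) with $D=2D^*$.
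\end{proof}

For graphs, the assumption thus has low-degree support for shares of
$\log k+\omega(\sqrt{\log k})$ bits, and for coalitions of almost one party per
bit of overhead. The bound on the advantage in this regime is
$2^{-\Omega(\Delta)}$, which is inverse polynomial only when
$\Delta=\Omega(\log k)$. Part (2) is a statement about degree. We do not claim
that the separating polynomial can be evaluated in polynomial time.

\end{document}
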